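\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate, geometry, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{defn}{Definition}
\title{A Short Proof of Order $n$ Convergence for the Diaconis-Holmes-Neal Sampler Under Unimodal Underlying Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
\noindent The nearest-neighbor Metropolis algorithm on $n$ states can take order $n^2$ steps to approach stationarity. Diaconis, Holmes, and Neal \cite{DHN} proposed a non-reversible alternative that runs on two copies of the states. Hildebrand \cite{H} proved that order $n$ steps suffice for this sampler when the underlying probabilities are log-concave, and asked about unimodal probabilities. After Lange \cite{L} treated several special cases, Hildebrand and Lange \cite{HL} treated the general one, with a constant that is allowed to depend on the underlying probabilities.

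\medskip
\noindent We give a short, self-contained proof of their theorem. For every $n\ge2$ and every positive unimodal distribution, the law of the sampler after $8n$ steps is at least $(1-1/n)^{8n}$ times the stationary law. The proof rests on one cancellation in the generating function of the paths with a single flip or stationary move. The bound does not depend on the distribution, which answers a question left open in \cite{HL}.
\end{abstract}

\section{Introduction}

Let $\pi$ be a positive probability on $\{1,\dots,n\}$, and put $\pi(j)=0$ for all other integers $j$. The nearest-neighbor form of the algorithm of Metropolis et al.\ \cite{M} samples from $\pi$ by choosing a fresh direction at each step. For uniform $\pi$ it is a simple random walk, and it needs order $n^2$ steps to converge. Convergence is measured as follows.

\begin{defn}
The \underline{variation distance} of two probabilities $\mu,\nu$ on a finite set is
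\[
\|\mu-\nu\|=\frac12\sum_y|\mu(y)-\nu(y)|.
\]
\end{defn}

The sampler of Diaconis, Holmes, and Neal \cite{DHN} remembers its direction. Its states are the pairs $(\epsilon,j)$ with $\epsilon=\pm1$ and $1\le j\le n$. Throughout, $n\ge2$ and $\theta=1/n$. With
\[
\alpha=\alpha(\epsilon,j)=\min\left\{1,\frac{\pi(j+\epsilon)}{\pi(j)}\right\},
\]
there are four moves from $(\epsilon,j)$, which we name as in \cite{HL}.
\begin{center}
\begin{tabular}{lll}
\hline
Move & Destination & Probability\\
\hline
shift & $(\epsilon,j+\epsilon)$ & $(1-\theta)\alpha$\\
jump & $(-\epsilon,j)$ & $(1-\theta)(1-\alpha)$\\
flip & $(-\epsilon,j+\epsilon)$ & $\theta\alpha$\\
stationary move & $(\epsilon,j)$ & $\theta(1-\alpha)$\\
\hline
\end{tabular}
\end{center}
We write $P$ for the transition matrix. The stationary distribution is $\tilde\pi(\epsilon,j)=\pi(j)/2$.

Hildebrand \cite{H} showed that order $n$ steps suffice, uniformly over all log-concave $\pi$. His argument uses a basepoint at which $\pi$ is largest, paths with one flip or stationary move, and the following classical bound of Doeblin (see \cite[Theorem 16.2.4]{MT}). We use the same three ingredients.

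\begin{theorem}\label{doeblin}
Let $P$ be a finite stochastic matrix with stationary distribution $\tilde\pi$. Suppose $m\ge1$, $0<\delta<1$, and $P^m(x,y)\ge\delta\tilde\pi(y)$ for all $x,y$. Then $\|P^z(x,\cdot)-\tilde\pi\|\le(1-\delta)^{\lfloor z/m\rfloor}$ for all $x$ and all integers $z\ge0$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the matrix whose rows all equal $\tilde\pi$. Then $P^m=\delta\Pi+(1-\delta)K$, where $K$ is stochastic and $K\Pi=\Pi K=\Pi$. Hence $P^{km+r}-\Pi=(1-\delta)^k(K^kP^r-\Pi)$, and variation distances are at most one.
\end{proof}

Hildebrand asked whether log-concavity can be weakened to unimodality. Lange \cite{L} handled three special families and then the symmetric case. Hildebrand and Lange \cite[Theorem 4]{HL} gave the general result: for odd $n$, unimodal $\pi$, and $z\ge c'n$,
\begin{equation}\label{HLbound}
\lim_{n\to\infty}\|P^z(x,\cdot)-\tilde\pi\|\lesssim\left(1-\frac{\hat c}{e^c}\right)^{\lfloor c'/c\rfloor},
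\end{equation}
where $c,c'$ are constants and $\hat c>0$ may depend on $\pi$. They asked whether one bound can serve for all unimodal $\pi$.

The difficulty is to make a path arrive at an exactly prescribed time. In \cite{HL} a path is allowed to overshoot, and several of its returns to the basepoint are then shortened. This calls for a length scale adapted to $\pi$, estimates of the overshoot, and a count of the ways to remove it. We need none of these, because we treat all path lengths at once. The proof has three steps.
\begin{enumerate}
\item Bound the generating function of the excursions from the mode that have one flip or stationary move.
\item Insert such an excursion into a path. The renewal factor then cancels.
\item Adjust the parity and apply Theorem~\ref{doeblin}.
\end{enumerate}
Section~\ref{general} carries out these steps, without using any result of \cite{H,HL,L}. Section~\ref{conclusion} contains a matching lower bound and some questions.

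\section{The General Unimodal Case}\label{general}

\subsection{Introducing Plain and Marked Steps}

From now on $\pi$ is unimodal, and we fix $j^*$ with
\[
\pi(1)\le\dots\le\pi(j^*)\ge\dots\ge\pi(n).
\]
Ties are allowed, as are $j^*=1$ and $j^*=n$. Put $a=(+1,j^*)$ and $b=(-1,j^*)$. Unimodality says that $\alpha=1$ whenever the direction points toward $j^*$, that is, at $(+1,j)$ for $j<j^*$ and at $(-1,j)$ for $j>j^*$.

Call shifts and jumps \emph{plain}, and call flips and stationary moves \emph{marked}. The \emph{plain chain}, with transition matrix $Q$, shifts with probability $\alpha$ and jumps with probability $1-\alpha$. One step of the sampler is a step of the plain chain which, independently with probability $\theta$, is marked by reversing the sign of its destination.

\begin{propn}\label{basic}
The following hold.
\begin{enumerate}[(a)]
\item The distribution $\tilde\pi$ is stationary for both $Q$ and $P$.
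\item Plain steps reverse the parity $\chi(\epsilon,j)=\epsilon(-1)^j$, and marked steps preserve it.
\item From any state, the plain chain reaches $a$ within $2n-1$ steps.
\end{enumerate}
\end{propn}

\begin{proof}
Start from $\tilde\pi$ and take one step of $Q$. The state $(\epsilon,j)$ receives mass $\frac12\min\{\pi(j-\epsilon),\pi(j)\}$ by a shift, and mass $\frac12\pi(j)-\frac12\min\{\pi(j-\epsilon),\pi(j)\}$ by a jump. So $\tilde\pi Q=\tilde\pi$. Reversing signs also preserves $\tilde\pi$, which proves (a). Part (b) is read off the table of moves.

For (c), list the $2n$ states in the order
\[
(+1,j^*+1),\dots,(+1,n),\ (-1,n),\dots,(-1,1),\ (+1,1),\dots,(+1,j^*)=a.
\]
From a state other than $a$, a shift leads to the next entry. A jump is impossible when the direction points toward $j^*$, so a jump from a state other than $a$ also leads to a later entry.
\end{proof}

\begin{defn}
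A shift or flip has \underline{weight} $\alpha$, and a jump or stationary move has weight $1-\alpha$. The weight of a path is the product of the weights of its steps. The \underline{generating function} of a set of paths is the formal power series in $u$ whose coefficient of $u^t$ is the total weight of the paths of length $t$ in the set.
\end{defn}

We consider only paths of positive weight. The weight of a plain path is its probability under $Q$. A path of length $t$ with exactly one marked step has probability, under $P$, equal to $\theta(1-\theta)^{t-1}$ times its weight. We write $f\succeq g$ if every coefficient of $f-g$ is nonnegative. This relation is preserved under multiplication by a series with nonnegative coefficients.

\subsection{Proving the Main Result}

\begin{theorem}\label{main}
Suppose $n\ge2$, $\theta=1/n$, and $\pi$ is positive and unimodal. Let $\delta_n=(1-1/n)^{8n}$. Then, for all states $x,y$ and all integers $z\ge0$,
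\begin{equation}\label{mainbound}
P^{8n}(x,y)\ge\delta_n\tilde\pi(y)
\qquad\text{and}\qquad
\|P^z(x,\cdot)-\tilde\pi\|\le(1-\delta_n)^{\lfloor z/(8n)\rfloor}.
\end{equation}
In particular, for every $c'>0$,
\begin{equation}\label{limitbound}
\limsup_{n\to\infty}\ \sup_{\pi,\ x,\ z\ge c'n}\|P^z(x,\cdot)-\tilde\pi\|\le\left(1-e^{-8}\right)^{\lfloor c'/8\rfloor},
\end{equation}
where $\pi$ ranges over all positive unimodal probabilities on $\{1,\dots,n\}$.
\end{theorem}

\noindent\textbf{Note.}
\begin{enumerate}
\item Inequality \eqref{limitbound} gives \eqref{HLbound} with $c=8$, $\hat c=1$, and no implied constant. It therefore does the same for every $c\ge8$. We use an upper limit because the limit need not exist for an arbitrary sequence of distributions.
\item If a value $0<c<8$ is prescribed, define $\hat c>0$ by $1-\hat ce^{-c}=(1-e^{-8})^{c/8}$. Then \eqref{limitbound} gives \eqref{HLbound} with implied constant $(1-e^{-8})^{-1}<1.001$.
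\item Since $\delta_n\ge4^{-8}$ for $n\ge2$, the constants in \eqref{mainbound} can be taken independent of $n$ as well as of $\pi$.
\end{enumerate}

\subsubsection{Step 1}

A \emph{right excursion} is a path that starts at $a$ and ends on its first visit to $b$. A \emph{left excursion} starts at $b$ and ends on its first visit to $a$. Let $A$ and $B$ be the generating functions of the plain right and left excursions. Let $A_1$ and $B_1$ be those of the right and left excursions with exactly one marked step.

\begin{lemma}\label{excursions}
The series $A$ and $B$ are polynomials of degree at most $2n-1$, with $A(0)=B(0)=0$ and $A(1)=B(1)=1$. Moreover,
\[
A_1\succeq\frac{u^2(1-A^2)}{2(1-u^2)}
\qquad\text{and}\qquad
B_1\succeq\frac{u^2(1-B^2)}{2(1-u^2)}.
\]
\end{lemma}

\begin{proof}
By reflection it is enough to treat right excursions. For $r\ge0$ put
\[
p_r=\frac{\pi(j^*+r)}{\pi(j^*)},\qquad q_r=p_r-p_{r+1}.
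\]
By unimodality, $q$ is a probability on $\{0,\dots,n-j^*\}$. Let $R$ and $R'$ be independent with law $q$, so that $\Pr(R\ge r)=p_r$. A plain right excursion consists of $r$ shifts, a jump at $j^*+r$, and $r$ shifts back. The outward weights telescope and the inward weights equal one, so its weight is $q_r$. Thus $A=\mathbb E\,u^{2R+1}$, which proves the first assertion.

We now exhibit two families of right excursions with one marked step.
\begin{enumerate}
\item \emph{Turning back early.} For $1\le\ell\le n-j^*$, make $\ell-1$ shifts, a flip, and $\ell$ shifts back. The length is $2\ell$ and the weight is $p_\ell$.
\item \emph{Going out twice.} Let $q_rq_{r'}>0$ and $0\le k\le\min\{r,r'\}$. Take the first $2r+1-k$ steps of the plain excursion that jumps at $j^*+r$. They have weight $q_r$ and end at $(-1,j^*+k)$. Mark the last of these steps, so that it lands at $(+1,j^*+k)$ instead. Finish with $r'-k$ shifts, a jump, and $r'$ shifts back. The total weight is $q_rq_{r'}/p_k\ge q_rq_{r'}$, and the length is $2\ell$ with $\ell=r+r'+1-k$. As $k$ varies, $\ell$ takes each value in the range $\max\{r,r'\}<\ell\le r+r'+1$ once.
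\end{enumerate}
These paths are all distinct. Indeed, the marked step lands in the $-1$ copy in the first family and in the $+1$ copy in the second. In the second family, its destination determines $k$, and the farthest positions before and after it determine $r$ and $r'$.

For every $\ell\ge1$, the coefficient of $u^{2\ell}$ in $A_1$ is therefore at least
\[
\Pr(\ell\le R)+\Pr\bigl(\max\{R,R'\}<\ell\le R+R'+1\bigr)\ \ge\ \tfrac12\Pr(\ell\le R+R'+1),
\]
where we used $\Pr(\ell\le\max\{R,R'\})\le2\Pr(\ell\le R)$. Summing over $\ell$ gives
\[
A_1\succeq\frac12\,\mathbb E\sum_{\ell=1}^{R+R'+1}u^{2\ell}
=\frac{u^2\bigl(1-\mathbb E\,u^{2R+2R'+2}\bigr)}{2(1-u^2)}
=\frac{u^2(1-A^2)}{2(1-u^2)}.\qedhere
\]
\end{proof}

\subsubsection{Step 2}

A \emph{tour} is a right excursion followed by a left excursion. Plain tours have generating function $AB$, and tours with exactly one marked step have generating function $A_1B+AB_1$. Since
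\[
(1-A^2)B+A(1-B^2)=(A+B)(1-AB),
\]
Lemma~\ref{excursions} gives
\begin{equation}\label{cancel}
\frac{A_1B+AB_1}{1-AB}\succeq\frac{u^2(A+B)}{2(1-u^2)}.
\end{equation}
Here we multiplied by $1/(1-AB)=\sum_{i\ge0}(AB)^i$, which has nonnegative coefficients. This renewal factor is absent from the right side of \eqref{cancel}, so we never have to estimate it.

\begin{lemma}\label{onemark}
If $\chi(x)\chi(y)=(-1)^{7n-1}$, then $P^{7n}(x,y)\ge(1-\theta)^{7n}\tilde\pi(y)$.
\end{lemma}

\begin{proof}
Let $W=\sum_tw_tu^t$ be the generating function of the paths from $x$ to $y$ with exactly one marked step. Among them are the paths made of the following four pieces:
\begin{enumerate}
\item a plain path from $x$, stopped on its first visit to $a$ (empty if $x=a$);
\item any number of plain tours;
\item a tour with exactly one marked step;
\item any plain path from $a$ to $y$.
\end{enumerate}
Such a path determines its pieces: cut at the first visit to $a$, then at the next visit to $b$, then at the next visit to $a$, and so on, until the tour containing the marked step is complete.

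Let $H$ be the generating function of the first piece. That of the last piece is $G=\sum_{s\ge0}Q^s(a,y)u^s$. By \eqref{cancel},
\begin{equation}\label{Wbound}
W\succeq H\cdot\frac{A_1B+AB_1}{1-AB}\cdot G\succeq\frac{DG}{1-u^2},
\qquad\text{where } D=u^2H\,\frac{A+B}{2}.
\end{equation}
By Proposition~\ref{basic}(c), $H$ is a polynomial of degree at most $2n-1$ with $H(1)=1$. So $D$ has degree at most $4n$, and its coefficients are nonnegative and sum to one.

By Proposition~\ref{basic}(b) and the hypothesis, every exponent that occurs in $W$ has the parity of $7n$. The same is true of $DG$, because $W\succeq DG\succeq0$. The coefficient of $u^{7n}$ in $DG/(1-u^2)$ is thus the sum of \emph{all} the coefficients of $DG$ up to degree $7n$. Since $\deg D\le4n$ and $D(1)=1$, we obtain
\[
w_{7n}\ge\sum_{s=0}^{3n}Q^s(a,y).
\]

To bound this sum, run the plain chain $(Y_t)$ from $\tilde\pi$, and let $\tau\le2n-1$ be the time of its first visit to $a$. By stationarity and the strong Markov property,
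\[
n\tilde\pi(y)=\mathbb E\sum_{t=2n}^{3n-1}\mathbf 1\{Y_t=y\}
\le\mathbb E\sum_{s=0}^{3n}\mathbf 1\{Y_{\tau+s}=y\}
=\sum_{s=0}^{3n}Q^s(a,y).
\]
As $n\theta=1$, it follows that $P^{7n}(x,y)\ge\theta(1-\theta)^{7n-1}w_{7n}\ge(1-\theta)^{7n}\tilde\pi(y)$.
\end{proof}

\subsubsection{Step 3}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $x$ and $y$, and run the sampler $(X_t)$ from $x$. Its first $n$ steps include no marked step with probability $(1-\theta)^n$, and exactly one with probability $n\theta(1-\theta)^{n-1}\ge(1-\theta)^n$. By Proposition~\ref{basic}(b), these two events force opposite values of $\chi(X_n)$. Hence $\chi(X_n)\chi(y)=(-1)^{7n-1}$ with probability at least $(1-\theta)^n$. The Markov property at time $n$ and Lemma~\ref{onemark} now give
\[
P^{8n}(x,y)\ge(1-\theta)^{8n}\tilde\pi(y)=\delta_n\tilde\pi(y).
\]
Theorem~\ref{doeblin} yields the second inequality in \eqref{mainbound}, and \eqref{limitbound} follows because $\delta_n\to e^{-8}$.
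\end{proof}

\section{Conclusion and Questions for Further Study}\label{conclusion}

Theorem~\ref{main} gives one bound for all positive unimodal probabilities and all $n\ge2$, odd or even. This settles the uniformity question at the end of \cite{HL}. Positive log-concave sequences are unimodal, so the result of \cite{H} is also recovered.

The order $n$ cannot be improved for any $\pi$ when $\theta=1/n$. By Proposition~\ref{basic}(b), $P\chi=-(1-2\theta)\chi$. Since $|\chi|=1$ and $\chi$ has mean zero under $\tilde\pi$,
\[
\|P^z(x,\cdot)-\tilde\pi\|\ge\tfrac12\left|P^z\chi(x)\right|=\tfrac12(1-2/n)^z.
\]

We have not tried to optimize the constants in \eqref{mainbound}. It would be interesting to know the best exponential rate, on the time scale $n$, that holds for all unimodal $\pi$. The other two questions of \cite{HL}, on multimodal probabilities and on the $l^2$ norm, are not addressed here. With several modes the plain chain can turn around many times within one excursion, so both Proposition~\ref{basic}(c) and Lemma~\ref{excursions} would need replacements.

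\section{Acknowledgments}

The basepoint and the use of one-flip paths with Doeblin's bound are due to Hildebrand \cite{H}. Splitting a path at its returns to the basepoint, and shortening a return by a flip as in our first family of excursions, come from Lange \cite{L} and Hildebrand and Lange \cite{HL}. Our descriptions of \cite{H} and \cite{L} rely on the account in \cite{HL}.

The cancellation in \eqref{cancel} was suggested by the classical fact that a renewal process is stationary when its delay has density proportional to the tail of the interarrival law \cite[Chapter XI]{F}. For the zigzag process, a continuous analogue of the sampler, Bierkens and Duncan \cite{BD} use the renewal structure at the mode of a unimodal target. Bierkens and Verduyn Lunel \cite{BV} describe its spectrum through an analogue of $1-AB$ and treat extra direction changes as a perturbation.

\end{document}
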